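# Exact oscillation rates of empirical distribution functions under short-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary causal processes with a bounded marginal density whose predictive laws have summable dependence measures in $L^2$. Such a process can be rearranged into an iid sequence so that, almost surely and uniformly over cubes of volume $b\to0$, the two samples of size $n$ differ by $o(\sqrt{nb\log\log n})+O(\log\log n)$ points. In dimension one we deduce the exact almost sure upper limit of the oscillation modulus for all $b_n\to0$ with $b_n\ge n^{-1-o(1)}$. It is a limit if also $\log\log n=o(\log b_n^{-1})$. This sharpens a theorem of Wu (2006), under weaker assumptions, and answers his question about Stute's law for these processes. Examples show that neither error term can be reduced in general, and that the dependence condition cannot be relaxed by a weight vanishing at infinity in frequency or in lag.

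## 1. Introduction

Consider the stationary causal process
$$X_k=g(\xi_k),\qquad \xi_k=(\ldots,\varepsilon_{k-1},\varepsilon_k),\tag{1.1}$$
where the $\varepsilon_i$ are iid elements of a Polish space and $g$ is measurable with values in $\mathbb R^d$. We always assume that $X_k$ has a bounded density $f$. We write $M$ for its essential supremum and take $f\le M$ everywhere. For $d=1$, let $F$ be the distribution function of $X_k$, let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$, and put $G_n=\sqrt n(F_n-F)$. Our subject is the oscillation modulus
$$\Delta_n(b)=\sup_{|x-y|\le b}|G_n(x)-G_n(y)|.$$

For iid uniform observations, its exact almost sure behavior was found by Stute [13] and by Mason, Shorack and Wellner [9]. Wu [16] studied it for the processes (1.1), using dependence measures of the kind introduced in [15]. Let $\xi_0^*=(\xi_{-1},\varepsilon_0')$, where $\varepsilon_0'$ is an independent copy of $\varepsilon_0$, and set
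$$\varphi_k(\theta|\xi_0)=\mathbb E(e^{\sqrt{-1}\,\theta\cdot X_k}|\xi_0),\qquad \Phi_k(\theta)=\mathbb E|\varphi_k(\theta|\xi_0)-\varphi_k(\theta|\xi_0^*)|^2 .$$
Wu assumed that $d=1$, that $f$ has a square integrable derivative, that the density of $X_1$ given $\xi_0$ is bounded by a constant, and that
$$\sum_{k=1}^\infty\Big[\int(1+\theta^2)\Phi_k(\theta)\,d\theta\Big]^{1/2}<\infty.\tag{1.2}$$
For $b_n\to0$ with $\log n=O(nb_n)$, his Theorem 2.1 gives
$$\Delta_n(b_n)=O_{\rm a.s.}(\sqrt{b_n\log n})+o_{\rm a.s.}(b_n\sqrt{\log n}\,\log\log n).\tag{1.3}$$
He asked whether Stute's limit exists under dependence, and whether the related boundary, functional and multivariate laws remain true.

We answer these questions by a coupling with an iid sample. It requires only the boundedness of $f$ and the condition (1.2) *without* the factor $1+\theta^2$. When $b\to0$ and $nb/\log\log n\to\infty$, its error, taken uniformly over all intervals of length $b$, is negligible even on the iterated logarithm scale of a single interval.

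The closest earlier coupling is due to Neumann [10]. Under mixing assumptions and conditions on the conditional densities, he used a Poisson embedding to match a dependent sample with an iid one. With high probability, each rectangle $Q$ then contains $O((\sqrt n|Q|+1)\log n)$ unmatched points. For intermediate volumes this is smaller than our general bound, but it is too large to transfer the exact laws when $nb=O(\log n)$ or $b\ge1/\log n$. Our embedding is of the same type. It is the soft local time construction of Popov and Teixeira [11], which was used in [3] to compare Markov chains with iid sequences. What is new here is the count of unmatched points when the soft local time is controlled only in $L^2$. For moment bounds on the modulus see [14], and for approximations by a Kiefer process see [4].

Section 2 states the results and Section 3 proves them. In Section 4 we compare them with the classical laws and mention some remaining questions.

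## 2. Main results

Write $|A|$ for Lebesgue measure. Cubes have sides parallel to the axes. Put
$$L_t=\log\log\max(t,16),\qquad r_n(b)=\frac{\log n}{\log(e+1/(nb))}\le\log n .$$
Our dependence condition is
$$\sum_{k=1}^\infty\omega_k<\infty,\qquad\text{where }\ \omega_k=\Big[\int_{\mathbb R^d}\Phi_k(\theta)\,d\theta\Big]^{1/2}.\tag{2.1}$$
Given a permutation $\tau$ of $\mathbb N=\{1,2,\ldots\}$, call an index *unmatched at time $n$* if it lies in exactly one of the sets $\{1,\ldots,n\}$ and $\{\tau(1),\ldots,\tau(n)\}$. Let $D_n(b)$ be the maximum, over cubes $Q$ with $|Q|\le b$, of the number of such indices $i$ with $X_i\in Q$.

**Theorem 2.1.** *Assume that $f$ is bounded and that (2.1) holds. On an extension of the probability space there is a random permutation $\tau$ such that the variables $Y_j=X_{\tau(j)}$ are iid with density $f$ and, almost surely, for all large $n$ and all $b\in(0,1]$,*
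$$D_n(b)\le\eta(b)\sqrt{nbL_n}+K\log(2+r_n(b)).\tag{2.2}$$
*Here $K$ depends only on $d$, and $\eta$ is a finite nondecreasing random function with $\eta(0+)=0$.*

*If moreover $d=1$, $f$ belongs to the Sobolev space $\mathcal H^1(\mathbb R)$ and (1.2) holds, then also $D_n(b)=O_{\rm a.s.}(b\sqrt{nL_n}+\log n)$ uniformly in $b\le1$.*

The second term in (2.2) is always $O(L_n)$. Hence, if $d=1$ and $\Delta_n^Y$ is the modulus of the iid sample, then for every sequence $b_n\to0$,
$$|\Delta_n(b_n)-\Delta_n^Y(b_n)|=o_{\rm a.s.}(\sqrt{b_nL_n})+O_{\rm a.s.}(L_n/\sqrt n).$$

To state the exact rate, let $h(u)=(1+u)\log(1+u)-u$. For $\lambda,y>0$, let $\Psi(\lambda,y)$ be the positive solution $t$ of $\lambda h(t/\lambda)=y$. Then $\Psi(\lambda,y)\sim\sqrt{2\lambda y}$ as $y/\lambda\to0$, and $\Psi(\lambda,y)\sim y/\log(y/\lambda)$ as $y/\lambda\to\infty$.

**Theorem 2.2.** *Let $d=1$. Assume that $f$ is bounded and that (2.1) holds.*

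(i) *If $b_n\to0$ and $b_n\ge n^{-1-o(1)}$, then*
$$\limsup_{n\to\infty}\frac{\sqrt n\,\Delta_n(b_n)}{\Psi(Mnb_n,\ \log b_n^{-1}+L_n)}=1\quad\text{a.s.}$$

(ii) *If $n^{-1-o(1)}\le a_n\le b_n\to0$ and $L_n=o(\log b_n^{-1})$, then*
$$\sup_{a_n\le b\le b_n}\Big|\frac{\sqrt n\,\Delta_n(b)}{\Psi(Mnb,\ \log b^{-1})}-1\Big|\to0\quad\text{a.s.}$$

The density need not be continuous and the bandwidths need not be monotone. Wu's hypotheses imply ours, and in his range of bandwidths part (i) replaces (1.3) by the exact order $\sqrt{b_n(\log b_n^{-1}+L_n)}$.

Removing the factor $1+\theta^2$ matters in standard models. Let $X_k=\sum_{j\ge0}c_j\varepsilon_{k-j}$ with $c_0=1$, $c_1\ne0$, $\sum|c_j|<\infty$ and $\mathbb E\varepsilon_0^2<\infty$. Suppose that the characteristic function $\varphi$ of $\varepsilon_0$ is $O(|\theta|^{-s})$ for some $s>1/2$. Then $\varphi(\theta)\varphi(c_1\theta)$ is integrable, so $f$ is bounded. Also
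$$\Phi_k(\theta)\le\min\{4,\ 2c_k^2\theta^2\operatorname{Var}\varepsilon_0\}\prod_{j<k}|\varphi(c_j\theta)|^2 .$$
Thus every $\omega_k$ is finite, and $\omega_k=O(|c_k|)$ once three nonzero coefficients have occurred. This gives (2.1). Uniform innovations and gamma innovations with shape in $(1/2,1]$ are covered, although for them the first term of (1.2) is infinite. For shape below $1$ the predictive density is also unbounded.

The next theorem shows in what sense (2.1) and (2.2) are sharp. For any coupling of a real process $(X_i)$ with an iid sequence $(Y_i)$ having the same marginal law, put
$$\widetilde D_n(b)=\sup_{|I|\le b}\Big|\sum_{i\le n}(\mathbf 1_I(X_i)-\mathbf 1_I(Y_i))\Big|,$$
the supremum being over intervals. In Theorem 2.1 we have $\widetilde D_n\le D_n$.

**Theorem 2.3.** *Each of the following holds for some process (1.1) with uniform marginal law on $[0,1]$.*

(i) *Let a bounded measurable $w\ge0$ with $w(\theta)\to0$ as $|\theta|\to\infty$, and numbers $0\le c_k\to0$, be given. The predictive density is at most $2$,*
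$$\sum_k\Big[\int w\,\Phi_k\Big]^{1/2}<\infty\qquad\text{and}\qquad\sum_kc_k\omega_k<\infty,$$
*but $\limsup_n\Delta_n(b_n)/\sqrt{b_nL_n}=\infty$ a.s. for some $b_n\to0$ with $b_n\ge1/\log n$. In particular, the conclusions of Theorems 2.1 and 2.2(i) fail.*

(ii) *Let a positive function $\chi$ with $\chi(0+)=0$ be given. Condition (2.1) holds, and there are arbitrarily small $b$ such that, for every coupling, $\limsup_n\widetilde D_n(b)/\sqrt{nbL_n}\ge\chi(b)$ a.s.*

(iii) *We have $\omega_k\le C2^{-k}$ for all $k\geq1$ and, for every coupling, $\limsup_n\widetilde D_n(1/n)/L_n\ge1/5$ a.s.*

## 3. Proofs

Constants $c,C>0$ may depend on the process and on fixed parameters. Constants denoted by $K$ depend only on $d$. We assume (2.1) until the end of the proof of Theorem 2.2. Let $\mathcal P_k=\mathbb E(\cdot|\xi_k)-\mathbb E(\cdot|\xi_{k-1})$.

We use the following case of a theorem of Cuny [2, Theorem 2.10 and Corollary 2.12]. Let $(Z_k)$ be a centered, square integrable, stationary causal process with values in a separable Hilbert space, and suppose that it satisfies Hannan's condition $\sum_{k\ge0}(\mathbb E\|\mathcal P_0Z_k\|^2)^{1/2}<\infty$. Then the sequence $(Z_1+\cdots+Z_n)/\sqrt{2nL_n}$ is almost surely relatively compact. In the real case its upper limit is almost surely $(\sum_{k\in\mathbb Z}\mathbb EZ_0Z_k)^{1/2}$.

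Given $\xi_{-1}$, the two variables in the definition of $\Phi_k$ are iid. Therefore
$$\Phi_k(\theta)=2\,\mathbb E|\mathcal P_0e^{\sqrt{-1}\,\theta\cdot X_k}|^2.\tag{3.1}$$
By orthogonality of the projections,
$$\mathbb E\int|\varphi_1(\theta|\xi_0)|^2d\theta=(2\pi)^d\int f^2+\frac12\sum_k\omega_k^2<\infty.$$
So $X_i$ has a square integrable conditional density $p_i=f_1(\cdot|\xi_{i-1})$ given $\xi_{i-1}$. We take a jointly measurable version that vanishes where $f$ does.

Enlarge the probability space by iid standard exponential variables $\nu_i$, $i\in\mathbb Z$, independent of the innovations. Let $\mathcal G_i=\sigma(\varepsilon_j,\nu_j:j\le i)$, and define
$$A_n=\sum_{i=1}^n\nu_ip_i,\qquad S_n=A_n-nf,\qquad W_N=f+\max_{0\le n\le N}|S_n|.$$
These are random functions on $\mathbb R^d$, and $A_n$ is the soft local time.

**Lemma 3.1.** *We have $\mathbb E\int W_N^2\le CN$. There is also a finite nondecreasing random function $\eta_0$ with $\eta_0(0+)=0$ such that, almost surely, for all $N$ and all cubes $Q$,*
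$$\sigma_N(Q):=\max_{n\le N}\int_Q|S_n|\le\eta_0(|Q|)\sqrt{N|Q|L_N}.\tag{3.2}$$

*Proof.* The process $Z_k=\nu_kp_k-f$ takes values in $L^2(\mathbb R^d)$, is centered, and is causal in the innovations $(\varepsilon_i,\nu_i)$. Let $\mathcal P_i'$ be the projections for $(\mathcal G_i)$. Then $\mathcal P_0'Z_0=(\nu_0-1)p_0$, and $\mathcal P_0'Z_k=\mathcal P_0p_k$ for $k\ge1$. By (3.1) and Plancherel's theorem,
$$\Theta:=\sum_{k\ge0}\Big[\mathbb E\int(\mathcal P_0'Z_k)^2\Big]^{1/2}<\infty.$$
As in [16], write $S_n=\sum_{k\ge0}\sum_{i=1}^n\mathcal P'_{i-k}Z_i$ and apply Doob's inequality to each inner sum at each $x$. Minkowski's inequality then gives $\mathbb E\int\max_{n\le N}S_n^2\le4\Theta^2N$.

By Cuny's theorem, $\{S_n/\sqrt{nL_n}\}$ is almost surely relatively compact in $L^2(\mathbb R^d)$. The squares of these functions are therefore uniformly integrable. Hence
$$\eta_0(b)=\sup_{n\ge1}\sup_{|B|\le b}\Big[\frac1{nL_n}\int_BS_n^2\Big]^{1/2}$$
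is bounded and tends to $0$ with $b$. The Cauchy–Schwarz inequality gives (3.2). □

Define the heights, points and layers
$$H_i=A_i(X_i),\qquad\zeta_i=(X_i,H_i),\qquad\Lambda_i=\{(x,s):A_{i-1}(x)<s\le A_i(x)\}.$$
The next lemma is a form of the embedding in [10, 11]. We include a proof.

**Lemma 3.2.** *Let $\phi(x,s)$ be a jointly measurable random function determined by $\mathcal G_{i-1}$.*

(a) *If $\phi\ge0$, then $\mathbb E\phi(\zeta_i)=\mathbb E\int_{\Lambda_i}\phi$.*

(b) *If $\phi$ is bounded, then $\mathbb E[\exp\{\phi(\zeta_i)-\int_{\Lambda_i}(e^\phi-1)\}\,|\,\mathcal G_{i-1}]=1$.*

(c) *Given $\mathcal G_m$, $m\ge0$, the points $\zeta_i$, $i>m$, form a Poisson process of unit intensity on $\{(x,s):f(x)>0,\ s>A_m(x)\}$.*

*Proof.* For a function $\psi\ge0$ of the same kind, let
$$u(t)=\int\psi(x,A_{i-1}(x)+tp_i(x))\,p_i(x)\,dx.$$
Then $\mathbb E(\psi(\zeta_i)|\mathcal G_{i-1},\nu_i)=u(\nu_i)$ and $\int_{\Lambda_i}\psi=\int_0^{\nu_i}u$. With $\psi=\phi$, both sides of (a) equal $\mathbb E\int_0^\infty e^{-t}u(t)\,dt$. With $\psi=e^\phi$, the function $u$ is bounded away from zero. Since $|\Lambda_i|=\nu_i$, the conditional expectation in (b) equals $\int_0^\infty u(t)\exp(-\int_0^tu)\,dt=1$.

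For (c), let $\phi\le0$ be deterministic and bounded, with bounded support. The product over $m<i\le n$ of the exponentials in (b) is a bounded martingale in $n$. By the ergodic theorem and Fubini's theorem, almost surely $A_n\to\infty$ almost everywhere on $\{f>0\}$. Letting $n\to\infty$, we obtain
$$\mathbb E\Big[\exp\sum_{i>m}\phi(\zeta_i)\,\Big|\,\mathcal G_m\Big]=\exp\int_{\{f(x)>0,\ s>A_m(x)\}}(e^\phi-1),$$
which is the Laplace functional of the stated Poisson process. □

Put $T_i=H_i/f(X_i)$. By (c), the points $(X_i,T_i)$, $i\ge1$, form a Poisson process with intensity $f(x)\,dx\,dt$. Define $\tau$ by $T_{\tau(1)}<T_{\tau(2)}<\cdots$. Then $\tau$ is a permutation, the $Y_j=X_{\tau(j)}$ are iid with density $f$, and the $\Gamma_j=T_{\tau(j)}$ are the arrival times of a standard Poisson process.

Call a random set $\mathcal A\subset\mathbb N$ *adapted* if $\{i\in\mathcal A\}\in\mathcal G_i$ for all $i$. Suppose that each $i\in\mathcal A$ is assigned a $\mathcal G_i$-measurable region $R_i\subset\mathbb R^d\times(0,\infty)$ with $|R_i|\le\mu$. Conditioning on $\mathcal G_i$, using (c) and summing over $i$, we get
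$$\mathbb P\big(\text{for some }i\in\mathcal A,\ \#\{j>i:\zeta_j\in R_i\}\ge k\big)\le\mathbb E\#\mathcal A\cdot\min(\mu^k,e^{2\mu-k}).\tag{3.3}$$

Now let $N$ be a large power of $2$. Say that $i$ *crosses* $n$ if $i\le n<T_i$ or $T_i\le n<i$. Every index that crosses some $n\le N$ belongs to the adapted set
$$\mathcal R=\{i:i\le N\text{ or }T_i\le N\},\qquad\text{and}\qquad\mathbb E\#\mathcal R\le2N.$$
Define the displacement $\delta_i=|H_i-(i\wedge N)f(X_i)|$. If $i$ crosses $n\le N$, then $n$ lies between $T_i$ and $i\wedge N$, so that
$$|H_i-nf(X_i)|=f(X_i)|T_i-n|\le\delta_i.\tag{3.4}$$

**Lemma 3.3.** *For $\rho>0$, the adapted set $\mathcal B(\rho)=\{i\in\mathcal R:\delta_i>N\rho\}$ satisfies $\mathbb E\#\mathcal B(\rho)\le C(\rho^{-2}+\rho^{-1})$.*

*Proof.* We have $i\in\mathcal B(\rho)$ exactly when $\zeta_i$ lies in the deterministic set
$$B_i=\{(x,s):|s-(i\wedge N)f(x)|>N\rho,\text{ and }i\le N\text{ or }s\le Nf(x)\}.$$
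Let $(x,s)\in\Lambda_i\cap B_i$. If $i\le N$, then $S_{i-1}(x)-f(x)<s-if(x)\le S_i(x)$. If $i>N$, then $S_N(x)<s-Nf(x)\le0$. In both cases $W_N(x)>N\rho$ and $s\le MN+W_N(x)$. The layers are disjoint, so Lemma 3.2(a) gives
$$\mathbb E\#\mathcal B(\rho)\le\mathbb E\int(MN+W_N)\mathbf 1_{W_N>N\rho}\le\Big(\frac M{N\rho^2}+\frac1{N\rho}\Big)\mathbb E\int W_N^2 .$$
Apply Lemma 3.1. □

Let $U_n(\mathcal A,Q)$ be the number of $i\in\mathcal A$ that cross $n$ and have $X_i\in Q$. Dyadic cubes are half-open and have volume at most $1$. Their volumes are called dyadic volumes.

**Lemma 3.4.** *Let $\mathcal A$ be adapted, let $b$ be a dyadic volume and let $y>0$. Outside an event of probability at most $2(1+Nb)e^{-y}\,\mathbb E\#\mathcal A$,*
$$U_n(\mathcal A,Q)\le4\sigma_N(Q)+2y+8M+1$$
*for all $n\le N$ and all dyadic cubes $Q$ of volume $b$.*

*Proof.* Cover $[0,N]$ by at most $1+Nb$ intervals $[m,m']\subset[0,N]$ with integer endpoints and $m'-m\le2/b$. Fix one of them and fix an index $i$. Let $Q$ be the dyadic cube of volume $b$ containing $X_i$. An index $j>i$ with $X_j\in Q$ that crosses some $n\in[m,m']$ is of one of two kinds.

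The first kind has $j\le m'$ and $\zeta_j\in B=\{(x,s):x\in Q,\ s>mf(x)\}$. Note that
$$\Big|B\cap\bigcup_{j\le m'}\Lambda_j\Big|=\int_Q(A_{m'}-mf)_+\le\sigma_N(Q)+2M.$$
Apply Lemma 3.2(b) with $\phi=\mathbf 1_B$ for $i<j\le m'$, and then Markov's inequality. With probability at least $1-e^{-y}$ given $\mathcal G_i$, there are at most $2\sigma_N(Q)+4M+y$ such indices.

The second kind has $j>i\vee m$ and $T_j\le m'$. Given $\mathcal G_{i\vee m}$, the number of these indices is Poisson with mean at most $\int_Q(m'f-A_m)_+\le\sigma_N(Q)+2M$. The same bound therefore holds for them.

Sum the exceptional probabilities over the intervals and over $i\in\mathcal A$. For a given cube $Q$, use the least $i\in\mathcal A$ with $X_i\in Q$. □

A direct use of Lemma 3.4 costs a term of order $\log N$. To reduce this on small cubes, we sort the indices by displacement into doubly exponential classes, in a way reminiscent of the layered induction in [1]. Indices with large displacement are rare. Indices with small displacement can cross a common time only if their points lie in a thin region.

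Let $b^*$ be the dyadic volume with $(\log N)^2\le Nb^*<2^d(\log N)^2$.

**Lemma 3.5.** *Outside an event of probability $O((\log N)^{-2})$, for all $n\le N$ and all dyadic cubes $Q$,*
$$U_n(\mathcal R,Q)\le4\sigma_N(Q)+\begin{cases}7\log N,&|Q|>b^*,\\ K\log(2+r_N(|Q|)),&|Q|\le b^*.\end{cases}$$

*Proof.* For the $O(\log N)$ volumes above $b^*$, use Lemma 3.4 with $\mathcal A=\mathcal R$ and $y=3\log N$.

For the other volumes, put $\rho_0=(\log N)^{-10}$ and $\rho_{j+1}=\rho_j^2$. Let $J$ be the first index with $\rho_J\le1/N$. Then $J\le2L_N$ for large $N$. Partition $\mathcal R\setminus\mathcal B(\rho_0)$ into the adapted sets
$$\mathcal A_j=\mathcal B(\rho_{j+1})\setminus\mathcal B(\rho_j)\quad(0\le j<J),\qquad\mathcal A_J=\mathcal R\setminus\mathcal B(\rho_J).$$
By Lemma 3.3, and since $\mathbb E\#\mathcal R\le2/\rho_J$, we have $\mathbb E\#\mathcal A_j\le C\rho_j^{-4}$ for all $j\le J$.

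*Step 1: each class contributes at most 40.* For $i\in\mathcal A_j$, let $Q_i$ be the dyadic cube of volume $b^*$ containing $X_i$. Call $i$ low if $f(X_i)\le\sqrt{\rho_j}$, and high otherwise. Set
$$R_i=\begin{cases}Q_i\times(0,2N\sqrt{\rho_j}\,],&i\text{ low},\\ \{(x,s):x\in Q_i,\ |s-T_if(x)|\le(M+1)N\sqrt{\rho_j}\},&i\text{ high}.\end{cases}$$
Suppose that $i<i'$ in $\mathcal A_j$ cross the same $n\le N$, and that $X_{i'}\in Q_i$. If both are low, then (3.4) gives $\zeta_{i'}\in R_i$. If both are high, then (3.4) gives $|T_i-n|\le N\sqrt{\rho_j}$ and $|H_{i'}-nf(X_{i'})|\le N\rho_j$, so again $\zeta_{i'}\in R_i$.

Since $\rho_j^{1/4}\le(\log N)^{-5/2}$, for large $N$ we have
$$|R_i|\le2(M+1)Nb^*\sqrt{\rho_j}\le\rho_j^{1/4}.$$
Apply (3.3) with $k=20$, and consider the first low and the first high index crossing $n$ in a given cube. Outside an event of probability $C\sum_j\rho_j=O(\rho_0)$,
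$$U_n(\mathcal A_j,Q)\le40\quad\text{for all }j\le J,\ n\le N\text{ and dyadic }Q\text{ with }|Q|\le b^*.\tag{3.5}$$

*Step 2: cubes with $\rho_0/N<|Q|\le b^*$.* There are $O(L_N)$ such volumes. Apply Lemma 3.4 to $\mathcal B(\rho_0)$ with $y=25L_N$. Since $\mathbb E\#\mathcal B(\rho_0)\le C(\log N)^{20}$, the total exceptional probability is $O(L_N(\log N)^{-3})$. Together with (3.5), this gives $U_n(\mathcal R,Q)\le4\sigma_N(Q)+KL_N$ for large $N$. In this range $\log r_N(|Q|)\sim L_N$ uniformly, so the claim follows.

*Step 3: cubes with $|Q|\le\rho_0/N$.* By Lemma 3.3, the set $\mathcal B(\rho_0^{-1/2})$ is empty outside an event of probability $O(\rho_0^{1/2})$. In that case $H_i\le N(M+\rho_0^{-1/2})$ for all $i\in\mathcal R$.

For $j\le J$ and $i\in\mathcal B(\rho_j)$, let $Q_i'$ be the largest dyadic cube containing $X_i$ with volume at most $\rho_j/N$. Take $R_i=Q_i'\times(0,N(M+\rho_0^{-1/2})]$, so that $|R_i|\le2\sqrt{\rho_j}$. Apply (3.3) with $k=6$. Outside a further event of probability $O(\rho_0)$, for every $j\le J$, each dyadic cube of volume at most $\rho_j/N$ contains $X_i$ for at most six $i\in\mathcal B(\rho_j)$.

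Given $Q$, take the largest $j\le J$ with $N|Q|\le\rho_j$. Since $\mathcal R=\mathcal B(\rho_j)\cup\mathcal A_j\cup\cdots\cup\mathcal A_J$, we get
$$U_n(\mathcal R,Q)\le6+40(J-j+1).$$
This suffices if $j=J$. If $j<J$, then
$$\log(e+1/(N|Q|))\le2^{j+2}\log\rho_0^{-1}\qquad\text{and}\qquad\log N>2^{J-1}\log\rho_0^{-1}.$$
Hence $r_N(|Q|)\ge2^{J-j-3}$, which completes the proof. □

*Proof of Theorem 2.1.* An index $i$ belongs to $\{\tau(1),\ldots,\tau(n)\}$ exactly when $T_i\le\Gamma_n$. So an index unmatched at time $n$ either crosses $n$, or has $T_i$ between $n$ and $\Gamma_n$. Lemma 3.5 counts the first kind.

For the second kind, put $v=2\sqrt{NL_N}$. By the classical law of the iterated logarithm, almost surely $\max_{n\le N}|\Gamma_n-n|\le v$ for large $N$. For a dyadic volume $b$, let $Q_i$ be the dyadic cube of that volume containing $X_i$. Apply (3.3) with
$$\mathcal A=\{i:T_i\le2N\},\qquad R_i=\{(x,s):x\in Q_i,\ |s-T_if(x)|\le Mv\}.$$
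Here $\mathbb E\#\mathcal A=2N$ and $|R_i|\le2Mvb$. For $b=b^*$ we have $|R_i|\le N^{-1/3}$, and we take $k=4$. For $b>b^*$ we take $k=\lceil4Mvb+2\log N\rceil$. The total exceptional probability is $O(N^{-1/3})$. If $i$ is the first index of the second kind in a cube, then the points of all the others lie in $R_i$. Thus a dyadic cube $Q$ has at most $4$ such indices if $|Q|\le b^*$, and at most $4Mv|Q|+3\log N$ otherwise.

All exceptional probabilities are summable over the powers of $2$. Hence, almost surely, for large $N$ and all $n\le N$, the number of unmatched indices in a dyadic cube $Q$ is at most
$$4\sigma_N(Q)+K\log(2+r_N(|Q|))+8M|Q|\sqrt{NL_N}+10\,\mathbf 1_{|Q|>b^*}\log N.\tag{3.6}$$
If $|Q|>b^*$, then $\log N\le\sqrt{N|Q|}$ and $L_N\ge L_{1/|Q|}$. By (3.2), the bound (3.6) is therefore at most
$$\eta_1(|Q|)\sqrt{N|Q|L_N}+K\log(2+r_N(|Q|)),\qquad \eta_1(b)=4\eta_0(b)+8M\sqrt b+10L_{1/b}^{-1/2}.$$

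Finally, given $n$ and $b\le1$, choose $N$ with $N/2<n\le N$. A cube of volume at most $b$ is covered by $2^d$ dyadic cubes with volume in $[b,2^db)$. For these cubes $r_N(|Q|)\le Kr_n(b)$, and (2.2) follows.

Under the additional assumptions of the theorem, the projections in Lemma 3.1 are summable in the norm of $\mathcal H^1(\mathbb R)$. This space embeds in $L^\infty$, so Cuny's theorem gives $\sigma_N(Q)=O_{\rm a.s.}(|Q|\sqrt{NL_N})$ uniformly in $Q$. The last assertion now follows from (3.6). □

*Proof of Theorem 2.2.* The function $\Psi$ is increasing in both arguments and homogeneous of degree one. The inequalities $u^2/(2+2u/3)\le h(u)\le\min\{u^2/2,\ u\log(1+u)\}$ give
$$\max\Big\{\sqrt{2\lambda y},\ \frac y{\log(e+y/\lambda)}\Big\}\le\Psi(\lambda,y)\le\sqrt{2\lambda y}+y.\tag{3.7}$$
The bandwidths in the theorem satisfy, uniformly,
$$b\to0,\qquad r_n(b)\to\infty.\tag{3.8}$$
Under (3.8) we have
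$$\Psi(Mnb,\log b^{-1})\ge c\sqrt{r_n(b)}.\tag{3.9}$$
If $nb\ge\log n$, this follows from the first lower bound in (3.7). Otherwise $\log b^{-1}\ge\frac12\log n$, and the second lower bound gives $\Psi\ge c\min\{r_n(b),\log n/L_n\}$, which suffices.

By (3.7) and (3.9), both terms of (2.2) are negligible compared with the normalizations in the theorem. It therefore remains to treat $V_n(b)=\sqrt n\,\Delta_n^Y(b)$. The argument follows classical lines [9, 13]. We give it because we assume no regularity of $f$ or of the bandwidths. Fix $\gamma\in(0,1/2)$.

*Upper bound.* Let $V_n^0(a)$ be the analogue of $V_n$ for iid uniform variables. The inequality of Mason, Shorack and Wellner ([9]; [12, Section 14.2]) states that, for $0<a\le\gamma$ and $t>0$,
$$\mathbb P(V_n^0(a)\ge t)\le C_\gamma\,a^{-1}\exp\{-(1-\gamma)^4\,na\,h(t/(na))\}.$$
For the uniform variables $F(Y_j)$ we have $V_n(b)\le V_n^0(Mb)$. Let $Mb\le\gamma$, $y\ge1$ and $t=\Psi(Mnb,(1-\gamma)^{-4}y)$. By convexity of $h$, we have $\mathbb P(V_n(b)\ge ut)\le Cb^{-1}e^{-uy}$ for $u\ge1$. Since $(V_m(b)-t)_+$ is a submartingale in $m$, Doob's inequality gives
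$$\mathbb P\Big(\max_{m\le n}V_m(b)\ge(1+\gamma)t\Big)\le Cb^{-1}e^{-y}.$$
Take $y=(1+\gamma)(\log b^{-1}+L_n)$. The bound becomes $Cb^\gamma(\log n)^{-1-\gamma}$, which is summable over $b=(1+\gamma)^{-l}$ and $n=\lceil(1+\gamma)^k\rceil$. Interpolate by monotonicity and homogeneity, and recall that $\gamma$ is arbitrary. For each $\kappa>1$ we obtain a $\beta>0$ such that, almost surely, for all large $n$,
$$V_n(b)\le\kappa\,\Psi(Mnb,\log b^{-1}+L_n)\quad\text{for all }b\le\beta.\tag{3.10}$$
This proves the upper bounds in (i) and (ii).

*Lower bound.* Assume (3.8), and let $\log b^{-1}\le y\le\log b^{-1}+L_n$. The averages of $f$ over the intervals $(lb,(l+1)b]$ converge to $f$ in $L^1$ as $b\to0$. Hence at least $c/b$ of these intervals have probability at least $(1-\gamma)Mb$.

Let $B$ be the number of $Y_1,\ldots,Y_n$ in one such interval. Put $\lambda=\mathbb EB$ and $t=\Psi(\lambda,(1-\gamma)y)$. By (3.7) and (3.9), $t\to\infty$ and $t^2/n=o(y)$, and eventually $\lambda+t\le2t^2$. For an integer $k=\lambda+s$ with $(1-\gamma)t<s\le t$, Stirling's formula and $\log(1-u)\le-u$ give
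$$\mathbb P(B=k)\ge\frac1{\sqrt{8k}}\exp\Big\{-\lambda h(s/\lambda)-\frac{s^2}{n-\lambda}\Big\}.$$
There are at least $\gamma t/2$ such integers, so eventually $\mathbb P(B-\lambda>(1-\gamma)t)\ge e^{-(1-\gamma/2)y}$. Multinomial counts satisfy Mallows' inequality $\mathbb P(\bigcap_l\{B_l\le x_l\})\le\prod_l\mathbb P(B_l\le x_l)$; see [7]. It follows that
$$\mathbb P\big(V_n(b)\le(1-\gamma)^2\Psi(Mnb,y)\big)\le\exp\{-cb^{-1}e^{-(1-\gamma/2)y}\}.\tag{3.11}$$

For (ii), take $y=\log b^{-1}$. For $b\le b_n$, the right side of (3.11) is eventually at most $n^{-2}$. Sum over the $O(\log n)$ values $b=(1+\gamma)^{-l}$ in $[a_n/2,b_n]$, apply the Borel–Cantelli lemma and interpolate.

For (i), suppose first that $b_n\le n^{-1/2}$ infinitely often. Then the lower bound follows from (ii), applied to $\min(b_n,n^{-1/2})$. Otherwise let $n_k=k!$. Apply (3.11) to the block $Y_j$, $n_{k-1}<j\le n_k$, with $b=b_{n_k}$ and $y=\log b^{-1}+L_{n_k-n_{k-1}}$. The complementary events are independent, and their probabilities are at least $c(k\log k)^{-1+\gamma/2}$. So infinitely many of them occur. Since $y=o(n_kb)$, (3.7) and (3.10) give $V_{n_{k-1}}(b)=o(\Psi(Mn_kb,y))$. The observations preceding the block are thus negligible, and we let $\gamma\to0$. □

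*Proof of Theorem 2.3.* Parts (i) and (ii) use one construction. Let $\kappa_j>0$ be given, and choose $0<\ell_j\le\min(4^{-j},\kappa_j/3)$. Take pairs of adjacent intervals $I_j,I_j'\subset[0,1]$ of length $\ell_j$, all disjoint, and put $\psi_j=\mathbf 1_{I_j}-\mathbf 1_{I_j'}$.

Let $(Z_k^{(j)})_k$, $j\ge1$, be independent stationary chains on $\{-1,1\}$. At each step, the $j$th chain is replaced by a fresh fair sign with probability $q_j=\ell_j/\kappa_j$. Using an independent uniform variable, draw $X_k$ from the density $1+\sum_jZ_{k-1}^{(j)}\psi_j$ on $[0,1]$. This process has the form (1.1), with uniform marginal law and predictive density at most $2$.

The density of $X_k$ given $\xi_0$ is $1+\sum_j(1-q_j)^{k-1}Z_0^{(j)}\psi_j$. Replacing $\varepsilon_0$ changes $Z_0^{(j)}$ by at most $\sqrt{8q_j}$ in $L^2$. For any bounded nonnegative $w$ and $(c_k)$, Minkowski's inequality and scaling give
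$$\sum_kc_k\Big[\int w\,\Phi_k\Big]^{1/2}\le\sum_j\sqrt{8\kappa_j}\ \bar c(q_j)\,\bar w(\ell_j)^{1/2},\tag{3.12}$$
where
$$\bar c(q)=q\sum_kc_k(1-q)^{k-1},\qquad\bar w(\ell)=\int w(u/\ell)|\hat\psi(u)|^2du,$$
and $\hat\psi$ is the Fourier transform of $\mathbf 1_{(0,1]}-\mathbf 1_{(1,2]}$.

The process $\mathbf 1_{I_j}(X_k)$ has geometrically decreasing projections, and its covariance at lag $k\ge1$ is $\ell_j^2(1-q_j)^k$. Its long-run variance is $\ell_j(1+2\kappa_j-3\ell_j)\ge\ell_j(1+\kappa_j)$. By Cuny's theorem,
$$\limsup_{n\to\infty}\frac{\sum_{i\le n}(\mathbf 1_{I_j}(X_i)-\ell_j)}{\sqrt{2n\ell_jL_n}}\ge\sqrt{1+\kappa_j}\quad\text{a.s.}\tag{3.13}$$

For (i), take $\kappa_j=j$. For the given weights, $\bar c$ and $\bar w$ tend to zero at the origin. Choose $\ell_j$ so small that $\bar c(q_j)$ and $\bar w(\ell_j)^{1/2}$ are at most $2^{-j}$. Both series then converge, by (3.12) with one of the two weights replaced by $1$. By (3.13), there are integers $n_1<n_2<\cdots$ with $\log n_j\ge1/\ell_j$ such that, with probability at least $1-2^{-j}$, we have $\Delta_n(\ell_j)\ge\sqrt{j\ell_jL_n}$ for some $n\in[n_j,n_{j+1})$. Put $b_n=\ell_j$ on this range and apply the Borel–Cantelli lemma.

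For (ii), take $\kappa_j=j^{-4}$. Then (3.12), with both weights equal to $1$, gives (2.1). For any coupling, (3.13) and the law of the iterated logarithm for $(Y_i)$ give
$$\limsup_n\widetilde D_n(\ell_j)/\sqrt{n\ell_jL_n}\ge\sqrt{1+\kappa_j}-1\quad\text{a.s.}$$
Choose $\ell_j$ so small that $\chi(\ell_j)$ is below the right side.

For (iii), let $m_j=2^{9^j}$ and divide $[0,1]$ into $m_j$ equal cells, called cells of level $j$. For $0\le r<j$ put $\alpha_{j,r}=m_j^{-2/3^{r+1}}$. Consider a Markov chain with states $0$ and $(j,r,I)$, where $1\le r\le j$ and $I$ is a cell of level $j$. It moves from $0$ to $(j,1,I)$ with probability $\alpha_{j,0}/m_j$. For $r<j$, it moves from $(j,r,I)$ to $(j,r+1,I)$ with probability $\alpha_{j,r}$. In all other cases it moves to $0$.

Every state leads to $0$ with probability at least $1/2$. We can therefore drive the chain by iid uniform variables so that any value above $1/2$ resets it to $0$. This gives a stationary causal version. Draw $X_k$ uniformly from $[0,1]$ if the state at time $k$ is $0$, and uniformly from $I$ if it is $(j,r,I)$. By symmetry, $X_k$ is uniform on $[0,1]$, and it remains so conditionally on the state at time $0$ being $0$.

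The states $(j,r,\cdot)$ have total stationary probability at most
$$\beta_{j,r}:=\alpha_{j,0}\cdots\alpha_{j,r-1}=m_j^{-1+3^{-r}}.$$
Given the state $(j,r,I)$ at time $0$, the law of $X_k$ is a mixture of the uniform laws on $[0,1]$ and on $I$. The second has weight at most $2^{1-k}\alpha_{j,r}$ if $r<j$, and weight $0$ if $r=j$. By Plancherel's theorem,
$$\omega_k^2\le C4^{-k}\sum_j\sum_{1\le r<j}\beta_{j,r}\alpha_{j,r}^2m_j=C4^{-k}\sum_j\sum_{1\le r<j}m_j^{-1/3^{r+1}}\le C4^{-k}\sum_jj2^{-3^j}.$$

Cut the times in $(m_j/2,m_j]$ into blocks of length $j+1$. Independently in each block, with probability $\beta_{j,j}/2=2^{3^j}/(2m_j)$, a reset is followed by a run through $(j,1,I),\ldots,(j,j,I)$ for some $I$. By the Borel–Cantelli lemma, such a run exists almost surely for all large $j$.

On the other hand, the probability that three among some $j$ consecutive $Y_i$, $i\le m_j$, share a cell of level $j$ is at most $j^2/m_j$, which is summable. So for large $j$, the difference of the two counts in $I$ changes by at least $j-2$ during the run. Hence $\widetilde D_n(1/n)\ge(j-2)/2$ for some $n\in[m_j/2,m_j]$. Since $L_n\le j\log9$ and $2\log9<5$, part (iii) follows. □

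## 4. Conclusion and open problems

Let $d=1$, let $f$ be bounded and assume (2.1). If $\log n=o(nb_n)$ and $L_n=o(\log b_n^{-1})$, with $b_n\to0$, then Theorem 2.2 gives
$$\lim_{n\to\infty}\frac{\Delta_n(b_n)}{\sqrt{b_n\log b_n^{-1}}}=\sqrt{2M}\quad\text{a.s.}$$
This is Stute's law, whose validity under dependence was left open in [16]. Theorem 2.2 also gives the following almost sure laws in the boundary regimes of [9].

- If $nb_n/\log n\to c\in(0,\infty)$, then $\sqrt n\,\Delta_n(b_n)/\log n\to\Psi(Mc,1)$.
- If $nb_n=o(\log n)$ and $b_n\ge n^{-1-o(1)}$, then $\sqrt n\,\Delta_n(b_n)\sim\log n/\log(\log n/(nb_n))$.
- If $b_n\to0$ and $(\log b_n^{-1})/L_n\to c<\infty$, then $\limsup_n\Delta_n(b_n)/\sqrt{b_nL_n}=\sqrt{2M(1+c)}$.

Theorem 2.1 also carries over the functional and multivariate laws. In any dimension, a function $\phi$ with $|\phi|\le1$ that vanishes outside a cube of volume $b$ satisfies
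$$\Big|\sum_{i\le n}\phi(X_i)-\sum_{i\le n}\phi(Y_i)\Big|\le D_n(b).$$
If $b_n\to0$ and $nb_n/L_n\to\infty$, then $D_n(b_n)=o_{\rm a.s.}(\sqrt{nb_nL_n})$. Thus, for classes of such functions and any normalization of at least this order, the centered local empirical processes of $(X_i)$ and $(Y_i)$ have the same almost sure limits and cluster sets in the supremum norm. The functional laws of Deheuvels and Mason [5] therefore hold under (2.1) and the boundedness of $f$, with their original conditions on the marginal law and the bandwidths. The same is true of the almost sure laws of Einmahl and Mason [6] and Mason [8], for uniformly bounded classes supported in cubes that shrink at the rate of the normalization.

Less can be said when $d=1$, $f$ is bounded and only $\sum_{k\ge m}\omega_k<\infty$ for some $m>1$. Each subsequence $(X_{mk+r})_k$ is causal in blocks of $m$ innovations. By (3.1), its coefficients are $(\sum_{l=0}^{m-1}\omega_{mk+l}^2)^{1/2}$, which are summable. Applying (2.2) and (3.10) to the $m$ subsequences, we obtain
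$$\limsup_{n\to\infty}\frac{\sqrt n\,\Delta_n(b_n)}{\Psi(Mnb_n,\ m(\log b_n^{-1}+L_n))}\le1\quad\text{a.s.}$$
for the bandwidths of Theorem 2.2(i). We do not know the exact constant in this case. Nor does our method cover processes with no predictive density at any lag, such as autoregressions with discrete innovations. It would be interesting to determine their exact oscillation rates.
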